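# Nonconvex Distributed Optimization With Well-Mixed Costs: Singular Perturbations Without a Spectral Gap

Claude

*Autonomous unpublished manuscript*

**Abstract—Singular perturbation analyses of nonconvex distributed optimization require the gradient dynamics to be slower than consensus over the whole network. We show that it only has to be slower than the local mixing of the costs and of the initial estimates, provided that the Hessians are bounded and Lipschitz and that centralized gradient descent converges to a nondegenerate local minimizer. The main result is a Tikhonov theorem for undirected networks that is uniform over agents and time and involves no spectral gap. It covers the Gradient Tracking under a resolvent condition on the network, and a proportional-integral algorithm with small integral gain without that condition. For $N$ i.i.d. costs on a $k$-dimensional periodic grid, and a common start in the basin of a nondegenerate minimizer of the expected cost, the Gradient Tracking converges exactly, with high probability, for step-sizes up to order $(\log N)^{-2/k}$ rather than $N^{-2/k}$. This order is optimal when a fixed fraction of the costs is uniformly concave along some direction at the minimizer. If the average cost is flat along that direction, the grid dimension four is critical: the threshold for linear stability is $N^{1/2-2/k}$ up to logarithms for $k\le3$, and inverse polylogarithmic for $k\ge4$.**

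**Index Terms—Distributed optimization, nonconvex optimization, singular perturbations, large-scale networks.**

## I. Introduction

In consensus optimization, $N$ agents minimize the average of their private costs by exchanging messages with their neighbors. The Gradient Tracking [2], [3] does so exactly, even with a constant step-size. Carnevale and Notarstefano [1] explained its convergence for nonconvex costs (see also [4]) by timescale separation: consensus is a fast dynamics, and the slow dynamics is centralized gradient descent. Whether this picture describes large networks depends on how much separation it needs.

The fast system of [1] is consensus over the entire network, so the guaranteed step-size vanishes with the spectral gap. The sharpest nonconvex analyses that we know [5], [6] allow a step-size at most proportional to the gap, and the gap also enters the recent strongly convex analysis [7]. On a ring, the slow dynamics then needs order $N^2$ iterations to move a fixed distance. Network-independent step-sizes are known for exact methods when every local cost is convex [8]. The closest work to ours is [9], which removes the gap for decentralized stochastic gradient descent with convex costs. That method is inexact for heterogeneous costs, and [10], [11] quantify how it benefits from neighborhoods that represent the data well.

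We show that the relevant fast time scale is the time $\tau$ that gossip needs to average the *costs actually present*. Both the local costs and their average may be nonconvex, and the average may have many wells.

1. Theorem 1 is a deterministic, infinite-horizon Tikhonov theorem for trajectories leading to a nondegenerate minimizer. Its small parameter is the step-size times $\tau$. Unlike the classical theorem [12], it controls every agent with explicit dependence on the network. The Gradient Tracking needs a resolvent condition, which grids satisfy.
2. Theorem 2 treats i.i.d. costs, for which $\tau$ is polylogarithmic in $N$. All agents reach any fixed accuracy in polylogarithmically many iterations, and then converge exactly. This holds for the Gradient Tracking on periodic grids, and for a proportional-integral algorithm on all connected undirected graphs with weights bounded below.
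3. Theorem 3 shows that the step-size order on grids is sharp. It also finds, up to logarithms, the linear stability threshold of flat minimizers, the situation for which Lasalle's principle is designed.

Unlike that of [1], our convergence statements are not global, and Remark 2 shows that they cannot be.

Several tools are borrowed: resolvent correctors from homogenization [14], contour estimates for Ritt operators [15], Stein's interpolation [16], and Nash's argument [17]. The two instability mechanisms adapt ideas of Lifshitz [18] and of Imry and Ma [19] on disordered media.

Section II gives the set-up and Section III the Tikhonov theorem. Section IV studies random costs, and Section V revisits the example of [1].

*Notation:* $|\cdot|$ is the Euclidean or spectral norm. For a stack $b=\mathrm{COL}(b_1,\dots,b_N)$ of vectors or matrices, $\|b\|:=\max_i|b_i|$. The induced operator norm is also written $\|\cdot\|$. Matrices of size $N\times N$ act blockwise, as in $(Wb)_i=\sum_jw_{ij}b_j$, and matrices of size $d\times d$ act on each block. We write $\mathbf 1x:=\mathrm{COL}(x,\dots,x)$, and $\dagger$ denotes the pseudoinverse. A superscript $t$ is a time index on sequences and a power on $W$.

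## II. Problem Set-Up and Two-Scale Reformulation

### A. Preliminaries

The $N\ge2$ agents seek local minimizers of $f:=\frac1N\sum_if_i$, where $f_i:\mathbb R^d\to\mathbb R$ is private to agent $i$.

*Assumption 1 (Objective function):* Each $f_i$ is $\mathcal C^2$, $|\nabla^2f_i|\le\beta$, and $\nabla^2f_i$ is $\beta$-Lipschitz.

*Assumption 2 (Network):* The graph is undirected and connected. Its weight matrix $W$ is symmetric and stochastic, with $w_{ii}\ge1/2$.

Set $L:=I-W$, whose spectrum lies in $[0,1]$, and $\nabla F(x):=\mathrm{COL}(\nabla f_i(x_i))$. We study
$$x^{t+1}=Wx^t-z^t-\gamma\nabla F(x^t),\qquad z^0=0,$$
with step-size $\gamma>0$ and one of the updates
$$z^{t+1}=Wz^t-\gamma L\nabla F(x^t),\tag{GT}$$
$$z^{t+1}=z^t+\gamma\kappa Lx^t.\tag{PI}$$
The first is the Gradient Tracking in the causal form of [1]. The second, with gain $\kappa>0$, discretizes the proportional-integral scheme of [13]. In formulas common to both, $\kappa:=0$ for (GT).

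Heterogeneity is described by
$$b(x):=\mathrm{COL}(\nabla f_i(x)-\nabla f(x)),\qquad B(x):=\mathrm{COL}(\nabla^2f_i(x)-\nabla^2f(x)).$$

*Definition 1:* Given $\tau\ge1$ and $p\in(0,1)$, the *mixing norm* of a stack $b$ is
$$[b]:=\sup_{t\ge0}\,(1+t/\tau)^p\,\|W^tb\|.$$

### B. Reduced System, Boundary Layer and Remainder

The reduced and boundary layer solutions are
$$\xi^{t+1}=\xi^t-\gamma\nabla f(\xi^t),\qquad \xi^0:=\frac1N\sum_ix_i^0,\qquad \psi^t:=W^t(x^0-\mathbf 1\xi^0).$$
We want to bound the remainder $u^t:=x^t-\mathbf 1\xi^t-\psi^t$.

Fix a stationary point $x^\star$ of $f$. Let $A:=\nabla^2f(x^\star)$, $H:=\mathrm{diag}(\nabla^2f_i(x^\star))$, $B:=B(x^\star)$ and $\mathcal B:=H-A=\mathrm{diag}(B_i)$. Define
$$b^\star:=b(x^\star)+\kappa\psi^0,\qquad \delta^t:=b(\xi^t)-b(x^\star),$$
$$r^t:=\nabla F(x^t)-\nabla F(\mathbf 1\xi^t)-Hu^t-\kappa\psi^t.$$
With $q^t:=Hu^t+b^\star+\delta^t+r^t$ and $\tilde z^t:=z^t-\gamma\kappa(\psi^0-\psi^t)$, substitution gives
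$$u^{t+1}=Wu^t-\tilde z^t-\gamma q^t,\qquad u^0=\tilde z^0=0.$$
Here $\tilde z^{t+1}=W\tilde z^t-\gamma Lq^t$ for (GT), and $\tilde z^{t+1}=\tilde z^t+\gamma\kappa Lu^t$ for (PI).

Represent the forward shift by $1+s$. The transfer function from $q$ to $u$ is $-\gamma P(s)^{-1}$, where
$$P(s)=(s+L)^2/s\ \ \text{for (GT)},\qquad P(s)=s+L+\gamma\kappa L/s\ \ \text{for (PI)}.$$
Expanding $G_H(s):=\gamma(P(s)+\gamma H)^{-1}=\sum_{t\ge1}K_t(1+s)^{-t}$ at infinity, we obtain
$$u^t=-\sum_{j=0}^{t-1}K_{t-j}(b^\star+\delta^j+r^j).\tag{1}$$

### C. Equilibria of the Gradient Tracking

Algorithm (GT) conserves $\sum_iz_i$ and has the equilibrium $(\mathbf 1x^\star,-\gamma\nabla F(\mathbf 1x^\star))$. Its Jacobian there is
$$\mathcal J=\begin{bmatrix}W-\gamma H&-I\\-\gamma LH&W\end{bmatrix},$$
and
$$\det((1+s)I-\mathcal J)=\det\Delta(s),\qquad\Delta(s):=(s+L)^2+\gamma sH.\tag{2}$$
We restrict $\mathcal J$ to the subspace $\sum_iz_i=0$, which contains all eigenvectors with eigenvalue different from $1$. In this subspace, the fixed vectors of $\mathcal J$ are $(\mathbf 1v,-\gamma H\mathbf 1v)$ with $Av=0$.

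We call $x^\star$ *linearly stable* if all eigenvalues lie in the open unit disk, except possibly a semisimple eigenvalue $1$. We call it *unstable* if some eigenvalue has modulus greater than $1$.

For $a\ge0$ and $s\ne0$ with $|\arg s|\le2\pi/3$, let $\zeta_\pm:=s\pm\mathrm i\sqrt{\gamma as}$. Then
$$\begin{gathered}(s+L)^2+\gamma as=(\zeta_++L)(\zeta_-+L),\\ |\arg\zeta_\pm|\le5\pi/6,\qquad|\zeta_\pm|\ge\tfrac14\big(|s|+\sqrt{\gamma a|s|}\big).\end{gathered}\tag{3}$$
Indeed, the arguments of the two summands of $\zeta_\pm$ lie in $[-5\pi/6,5\pi/6]$ and differ by at most $5\pi/6$, and $\cos(5\pi/12)>1/4$.

Finally, for blockwise products of stacks we have the product rule
$$\Gamma(X,Y)=(LX)Y+X(LY)-L(XY),\tag{4}$$
where $\Gamma(X,Y)_i:=\sum_jw_{ij}(X_i-X_j)(Y_i-Y_j)$.

## III. A Tikhonov Theorem Without Spectral Gap

**Theorem 1:** Let Assumptions 1 and 2 hold. Suppose that, for some closed convex set $\mathcal X$, some $x^\star\in\mathcal X$ and some $\mu>0$:

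- *(Reduced system)* $\nabla^2f(x^\star)\succeq\mu I$ and, for all $t$, $\xi^t\in\mathcal X$ and $|\xi^t-x^\star|\le\beta e^{-\mu\gamma t}$.
- *(Mixing)* $[\psi^0]\le\beta$ and, for all $x\in\mathcal X$, $[b(x)]\le\beta$ and $[B(x)]\le\beta$.

Consider either of the following cases.

(i) The algorithm is (GT) and, for some $\Lambda\ge2$,
$$\|\zeta(\zeta+L)^{-1}\|\le\Lambda\quad\text{for all }\zeta\ne0\text{ with }|\arg\zeta|\le5\pi/6.\tag{5}$$

(ii) The algorithm is (PI) with $0<\kappa\le\mu$, and $\Lambda:=2\log(2N)$.

There is a constant $C$, depending only on $(\beta,\mu,p,\Lambda)$ in case (i) and only on $(\beta,\mu,p,\kappa)$ in case (ii), such that $\gamma\tau\le\Lambda^{-C}$ implies
$$\max_i|x_i^t-\xi^t-\psi_i^t|\le\Lambda^C\,\frac{(\gamma\tau)^p}{(1+\gamma t)^{p/2}}\qquad\text{for all }t\ge0.\tag{6}$$
In particular, $x_i^t\to x^\star$ for every $i$. In case (i), $x^\star$ is also linearly stable.

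*Proof:* See the Appendix. ■

*Remark 1:* Grids satisfy (5) with $\Lambda$ independent of $N$ (Lemma 1). If a fixed periodic pattern of costs tiles the grid and the agents share their starting point, then $\tau$ can be chosen independently of $N$ as well. So can the step-size.

*Remark 2:* Convergence to consensus from all $(x^0,z^0)$ with $\sum_iz_i^0=0$, as in [1], does require a step-size of the order of the gap. Take $f_i(x)=x^2/2+2\cos x$ on a ring with even $N\ge4$ and edge weights $1/4$. The subspace $(x_{i+N/2},z_{i+N/2})=-(x_i,z_i)$ is invariant under (GT), and consensus within it forces convergence to the origin.

This subspace contains a mode of $L$ with eigenvalue $\ell=\sin^2(\pi/N)$. If $\gamma>4\ell$, then $(s+\ell)^2-\gamma s$ has a positive root, so the origin is unstable. The update is analytic and has an invertible Jacobian at the origin. By the center-stable manifold argument of [20], almost every trajectory in the subspace fails to reach consensus.

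## IV. Singular Perturbation Analysis With Random Costs

*Assumption 3 (Random agents):* The pairs $(f_i,x_i^0)$ are i.i.d., with a law that does not depend on $N$. Almost surely, Assumption 1 holds, $f_i(0)=0$, $|\nabla f_i(0)|\le\beta$ and $|x_i^0|\le\beta$.

A common deterministic starting point is a special case. Let $\bar f:=\mathbb Ef_1$. We consider two classes of networks.

- The *$k$-grid* is $(\mathbb Z/n\mathbb Z)^k$, with $N=n^k$, $w_{ii}=1/2$, and weight $1/(4k)$ for each nearest neighbor. Its spectral gap has order $N^{-2/k}$.
- A *general network* is any network satisfying Assumption 2 whose edge weights are at least a fixed $\underline w>0$. For these we set $k:=1$.

In both cases, $\tau:=(\log N)^{2/k}$. In this section, the constants $c,C>0$ may depend on all fixed data, but not on $N$, $\gamma$, $t$ or the particular network. "With high probability" means with probability at least $1-1/N$ for all large $N$.

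**Lemma 1:** In both classes, each row of $W^t-\frac1N1_N1_N^\top$ has Euclidean norm at most $C(1+t)^{-k/4}$. The $k$-grid satisfies (5) with $\Lambda$ depending only on $k$.

*Proof:* Let $h$ be such a row, and let $y_t:=|h|^2\le1$. On the grid, the eigenvalues of $L$ are
$$\ell_m=\frac1k\sum_{l=1}^k\sin^2\frac{\pi m_l}n\ge\frac{4|m|^2}{kn^2},\qquad m\in\mathbb Z^k\cap(-n/2,n/2]^k.\tag{7}$$
Hence $y_t=N^{-1}\sum_{m\ne0}(1-\ell_m)^{2t}\le Ct^{-k/2}$.

On a general network, $h$ has zero sum and $\sum_j|h_j|\le2$. Let $M:=\max_j|h_j|\ge y_t/2$, and change the sign of $h$ if needed so that it takes the value $M$. A shortest path from that node to $\{j:h_j\le M/2\}$ has at most $4/M$ edges. Cauchy–Schwarz along the path gives $h^\top Lh\ge\underline wM^3/16$. Since $W^2\preceq W$, we get $y_{t+1}\le y_t-\underline wy_t^3/128$, and so $y_t\le Ct^{-1/2}$.

For (5), take $\upsilon\in\mathbb C$ with $|\arg\upsilon|\le5\pi/12$, and let $R:=\max\{1,|\upsilon|^{1/2}\}$. On $[-\pi,\pi]$, the function $g(\theta)=\exp(-\frac\upsilon k\sin^2\frac\theta2)$ satisfies $\int|g|^2\le C/R$ and $\int|g'|^2\le CR$. By Cauchy–Schwarz and Parseval, its Fourier coefficients obey
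$$\Big(\sum_j|\hat g_j|\Big)^2\le\sum_j\frac1{1+j^2/R^2}\;\sum_j(1+j^2/R^2)|\hat g_j|^2\le C.$$
Periodizing and multiplying over the $k$ directions gives $\|e^{-\upsilon L}\|\le C$. Now (5) follows from $(\zeta+L)^{-1}=\int e^{-\upsilon\zeta}e^{-\upsilon L}d\upsilon$, integrated along the ray $\arg\upsilon=-\frac12\arg\zeta$. ■

**Lemma 2:** Let Assumption 3 hold. Fix a ball $\mathcal X$ and a deterministic family of at most $N^6$ vectors $a\in\mathbb R^N$. With probability at least $1-N^{-2}$, the following holds for all $x\in\mathcal X$, with $h_j$ denoting any of $\nabla f_j(x)$, $\nabla^2f_j(x)$ and $x_j^0$:
$$\Big|\sum_ja_j(h_j-\mathbb Eh_j)\Big|\le C|a|\sqrt{\log N}\quad\text{for all }a\text{ in the family},\tag{8}$$
$$\|W^tb(x)\|+\|W^tB(x)\|+\|\psi^t\|\le C(1+t/\tau)^{-k/4}\quad\text{for all }t.\tag{9}$$

*Proof:* Apply Hoeffding's inequality entrywise on an $N^{-1/2}$-net of $\mathcal X$, which has polynomial size. The sum in (8) is $2\beta\sqrt N|a|$-Lipschitz in $x$, so (8) follows.

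Add to the family the rows of Lemma 1 for $t\le N^4$. They have zero sum, so for these $t$ the left side of (9) is at most $C\min\{1,\sqrt{\log N}\,t^{-k/4}\}$. This is (9). For $t>N^4$, use the standard lower bound $cN^{-2}$ on the gap. The left side is then at most $C\sqrt Ne^{-ct/N^2}\le Ct^{1/8}e^{-c\sqrt t}$, which again gives (9). ■

**Theorem 2:** Let Assumption 3 hold. Suppose that the gradient flow of $\bar f$ from $\mathbb Ex_1^0$ converges to a point $x^\circ$ with $\nabla^2\bar f(x^\circ)\succeq3\mu I$, $\mu>0$. With high probability, $f$ has a local minimizer $x^\star$ with $|x^\star-x^\circ|\le C\sqrt{\log N/N}$, and the following holds.

(i) On the $k$-grid, fix $p\in(0,1)$ with $p\le k/4$. For every $\gamma\le c(\log N)^{-2/k}$, (GT) satisfies
$$\max_i|x_i^t-\xi^t-\psi_i^t|\le C(\gamma\tau)^p(1+\gamma t)^{-p/2}\quad\text{for all }t.$$

(ii) On a general network, fix $\kappa\in(0,\mu]$. For every $\gamma\le(\log N)^{-C}$, (PI) satisfies
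$$\max_i|x_i^t-\xi^t-\psi_i^t|\le(\log N)^C\gamma^{1/4}(1+\gamma t)^{-1/8}\quad\text{for all }t.$$

In both cases $|\xi^t-x^\star|\le Ce^{-\mu\gamma t}$, and every agent converges to $x^\star$.

*Proof:* Let $r:=\mu/\beta$, so that $\nabla^2\bar f\succeq2\mu I$ within distance $r$ of $x^\circ$. Let $\mathcal X$ be a ball containing the $r$-neighborhood of the flow line. Choose a time $T$ at which the flow is within $r/8$ of $x^\circ$.

Apply Lemma 2 with $a=1_N/N$. On $\mathcal X$, the gradients and Hessians of $f$ and $\bar f$ differ by at most $C\sqrt{\log N/N}$, and so do $\xi^0$ and $\mathbb Ex_1^0$. Thus $\nabla^2f\succeq\mu I$ within distance $r$ of $x^\circ$, and $f$ has a minimizer $x^\star$ as claimed.

By the error bound for Euler's method, for small $\gamma$ and large $N$ the sequence $\xi^t$ stays in $\mathcal X$ up to time $\lceil T/\gamma\rceil$, when it is within $r/2$ of $x^\star$. Afterwards, its distance to $x^\star$ contracts by the factor $1-\gamma\mu$ at each step. Together with (9), this verifies the hypotheses of Theorem 1 with $\beta$ replaced by a larger constant. Lemma 1 supplies (5) in case (i), and we take $p=1/4$ in case (ii). ■

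If $\bar f$ is a radially unbounded Morse function, the hypothesis on the flow holds, for some $\mu$, at almost every starting point.

In case (i), the choice $\gamma=c\,\varepsilon^{1/p}/\tau$ puts every agent within $\varepsilon\in(0,1)$ of $x^\star$ for all $t\ge C\tau\varepsilon^{-1/p}\log(2/\varepsilon)$. On a ring, a fixed accuracy therefore takes $O(\log^2N)$ iterations.

We turn to sharpness and to degenerate minimizers, starting with two deterministic tests.

**Lemma 3:** Let Assumptions 1 and 2 hold, and consider (GT) at a stationary point $x^\star$.

(i) If $A\succeq0$ and $\gamma(\beta+\|L^\dagger B\|)<1/512$, then $x^\star$ is linearly stable.

(ii) Suppose that unit vectors $\phi\in\mathbb R^N$, $v\in\mathbb R^d$ and a number $\ell>0$ satisfy $|L\phi|\le\ell$ and $\gamma\sum_i\phi_i^2\,v^\top\nabla^2f_i(x^\star)v<-4\ell$. Then $x^\star$ is unstable.

*Proof:* (i) Let $s\ne0$ and $|1+s|\ge1$. We claim that, for all $\ell\in[0,1]$ and $a\in[0,\beta]$,
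$$|(s+\ell)^2+\gamma as|\ge(|s|+\ell)^2/256.\tag{10}$$
If $|\arg s|\le2\pi/3$, then (3) gives $|\zeta_\pm+\ell|\ge(|s|+\ell)/16$. Otherwise, $|s|>1$ and $\mathrm{Re}(1+s)<1/2$. Then $|s+\ell|^2\ge\frac34|1+s|^2\ge(|s|+\ell)^2/12$, while $|\gamma as|\le\gamma\beta(|s|+\ell)^2$. This proves (10).

Let $\Phi:=L^\dagger B$, so that $B=L\Phi$, and let $T:=|s|+L$. For a real stack $y$, the symmetry of $L$ and (4) give
$$|y^\top\mathcal By|=\Big|\sum_i\mathrm{tr}\big(\Phi_i\,(L(yy^\top))_i\big)\Big|\le\|\Phi\|\big(2|y||Ly|+2y^\top Ly\big)\le\frac{2\|\Phi\|}{|s|}|Ty|^2,$$
where $yy^\top$ is formed blockwise. Hence $|\gamma sT^{-1}\mathcal BT^{-1}|\le2\gamma\|\Phi\|<1/256$. By (10), the normal matrix $T^{-1}((s+L)^2+\gamma sA)T^{-1}$ has all singular values at least $1/256$. So $\Delta(s)$ is invertible.

It remains to exclude a Jordan block at $1$. Suppose that $(\mathcal J-I)(y,z)=(\mathbf 1v,-\gamma H\mathbf 1v)$, with $Av=0$ and $\sum_iz_i=0$. Eliminating $z$ gives $L^2y=-\gamma Bv$. The inner product of the first block equation with $\mathbf 1v$ then yields
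$$N|v|^2=-\gamma(Bv)^\top y=|Ly|^2=\gamma^2|\Phi v|^2\le\gamma^2\|\Phi\|^2N|v|^2.$$
Thus $v=0$.

(ii) With $y=\phi\otimes v$, we have $y^\top\Delta(\ell)y\le4\ell^2+\gamma\ell\,y^\top Hy<0$. For real $s$, the matrix $\Delta(s)$ is symmetric, and it is positive definite when $s$ is large. So it is singular at some $s>\ell$, and (2) applies. ■

*Definition 2:* Let $\nu>0$. A stationary point $x^\star$ is *$\nu$-nonconvex* if there is a unit vector $v$ with $v^\top\nabla^2f_i(x^\star)v\le-\nu$ for at least $\nu N$ agents. It is *$\nu$-flat* if $v$ can be chosen to satisfy also $|v^\top\nabla^2f(x^\star)v|\le N^{-1/2}$.

**Theorem 3:** Consider (GT) on the $k$-grid under Assumption 3. Fix a ball $\mathcal X$ and $\nu\in(0,1)$. With high probability, the following holds for all stationary points of $f$ in $\mathcal X$.

(i) Every local minimizer, degenerate or not, is linearly stable if $\gamma\le c/\chi$, where
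$$\chi:=\begin{cases}N^{2/k-1/2}\sqrt{\log N},&k\le3,\\ \log N,&k=4,\\(\log N)^{2/k},&k\ge5.\end{cases}$$

(ii) Every $\nu$-nonconvex point is unstable if $\gamma\ge C(\log N)^{-2/k}$.

(iii) If $k\le3$, every $\nu$-flat point is unstable if $\gamma\ge C(N/\log N)^{1/2-2/k}$.

*Proof:* (i) By (7), the rows of $L^\dagger$ have zero sum and squared norm $N^{-1}\sum_{m\ne0}\ell_m^{-2}$. This is at most $Cn^{4-k}$ for $k\le3$, and at most $C\log N$ for $k=4$. Hence (8) gives $\|L^\dagger B\|\le C\chi$. For $k\ge5$, the same bound follows from $L^\dagger B=\sum_{t\ge0}W^tB$ and (9). Apply Lemma 3(i).

For (ii) and (iii), fix a $1/N$-net, of polynomial size, of the pairs $(x,v)$ with $x\in\mathcal X$ and $|v|=1$. At each net point, the variables $h_i:=v^\top\nabla^2f_i(x)v$ are bounded and i.i.d. Moving to the nearest net point changes them by at most $3\beta/N$.

By Hoeffding's inequality, outside an event of probability $N^{-2}$, the net point nearest to any $\nu$-nonconvex pair satisfies
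$$\mathbb P(h_1\le-\nu/2)\ge\nu/2.\tag{11}$$
For a $\nu$-flat pair, it also satisfies
$$|\mathbb Eh_1|\le C_1\sqrt{\log N/N}.\tag{12}$$
These are deterministic properties of net points, so it suffices to treat the net points that have them.

For $3\le R\le n$, the grid contains at least $N/(2R)^k$ disjoint cubes of side $R$. For each cube, with coordinates $0\le i_l<R$, let $\phi$ be the unit vector proportional to $\prod_l\sin^2(\pi i_l/R)$ on the cube and zero elsewhere. This profile has a Lipschitz derivative across the boundary of the cube, so
$$|L\phi|\le CR^{-2},\qquad\max_i\phi_i^2\le CR^{-k},\qquad\sum_i\phi_i^4\ge R^{-k}.$$
The sums $Z:=\sum_i\phi_i^2h_i$ of different cubes are independent.

(ii) Take $R=\lfloor(c_1\log N)^{1/k}\rfloor$, with $c_1$ so small that $(\nu/2)^{R^k}\ge N^{-1/2}$. By (11), each cube has $Z\le-\nu/2$ with probability at least $N^{-1/2}$. All cubes fail with probability at most $\exp(-\sqrt N/(2R)^k)$, which allows a union bound over the net. Lemma 3(ii) gives instability for $\gamma\ge CR^{-2}$.

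(iii) Take $R=\lfloor(N/(K\log N))^{1/k}\rfloor$, with $K$ a large constant. By (11) and (12), the variance of $h_1$ is bounded below. So $Z$ has standard deviation at least $c_2R^{-k/2}\ge c_2\sqrt{K\log N/N}$, with $c_2$ independent of $K$. By the Berry–Esseen theorem, for large $N$,
$$\mathbb P\big(Z\le\mathbb Eh_1-c_2R^{-k/2}\big)\ge1/10.$$
There are at least $2^{-k}K\log N$ cubes. Choose $K$ so large that, with probability $1-N^{-2}$, some cube succeeds at each of the net points considered, and so that $|\mathbb Eh_1|+3\beta/N\le c_2R^{-k/2}/2$. Lemma 3(ii) gives instability for $\gamma\ge CR^{k/2-2}$. ■

## V. Example: Target Localization

Consider range-based localization, the example of [1], [2], with costs $f_i(x)=\frac14(|x-\omega_i|^2-y_i)^2$ up to additive constants. The sensor positions $\omega_i$ are bounded, nonconstant and i.i.d. on a line that misses the target $x^\circ$. The measurements are $y_i=|x^\circ-\omega_i|^2+\eta_i$, with independent, bounded, centered and nonzero i.i.d. noise. The agents communicate over a ring unrelated to their positions.

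A smooth cutoff outside a large ball enforces Assumption 1. By (6), the iterates never reach it when $\gamma\tau$ is small. We have
$$\nabla^2f_i(x^\circ)=2(x^\circ-\omega_i)(x^\circ-\omega_i)^\top-\eta_iI.$$

For $d=2$, the target and its mirror image are nondegenerate minimizers of $\bar f$. An agent with $\eta_i>0$ has negative curvature orthogonally to $x^\circ-\omega_i$. Hence, with high probability, $x^\star$ is $\nu$-nonconvex for some fixed $\nu$. By Theorems 2 and 3, the critical step-size has order $1/\log^2N$.

For $d=3$, all costs are invariant under rotations about the line, so $x^\star$ lies on a circle of minimizers. Along this circle the local curvatures are $-\eta_i+o(1)$, and their average is exactly zero. The minimizers are $\nu$-flat, and the linear stability threshold drops to $N^{-3/2}$, up to logarithms.

The spectral gap has order $N^{-2}$ in both cases and predicts neither threshold.

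## VI. Conclusion

Along trajectories that lead to a nondegenerate minimizer, the timescale separation of [1] is only needed with respect to the mixing time of the data. For i.i.d. costs on grids, this replaces an inverse polynomial step-size by an inverse polylogarithmic one of sharp order. Flat minimizers with heterogeneous curvature require a polynomially small step-size exactly when the grid has dimension below four. Our results for them concern linear stability only, and the analogue of (6) remains open there. We also do not know whether (GT) satisfies Theorem 2(ii) on general networks.

## Appendix: Proof of Theorem 1

Here $C$ denotes constants with the dependence stated in the theorem, and $X\lesssim Y$ means $X\le\Lambda^CY$. Since $\gamma\le\gamma\tau$, all smallness requirements below follow from one condition of the form $\gamma\tau\le\Lambda^{-C}$. Note that $\nabla f(x^\star)=0$, because $\xi^t\to x^\star$. Put
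$$\epsilon:=(\gamma\tau)^p,\qquad\langle t\rangle:=1+\gamma t,\qquad\sigma:=\sin(1/\Lambda),$$
$$\Sigma:=\{s\ne0:|\arg s|\le\pi/2+1/\Lambda\}.$$
To each $s\ne0$ associate
$$\rho:=\frac\gamma{\gamma+|s|},\qquad\lambda:=|s|+\sqrt{\gamma|s|},\qquad Q:=\lambda(\lambda+L)^{-1}=\sum_{t\ge0}\frac{\lambda W^t}{(1+\lambda)^{t+1}}.$$
Then $\rho\le1$ and $\rho\lambda\le2\gamma$. The matrix $Q$ is stochastic, and $\|LQ\|=\lambda\|I-Q\|\le2\lambda$.

### A. Averaging Estimates

For every stack $b$,
$$\|Qb\|\le C(\lambda\tau)^p[b].\tag{13}$$
This is immediate for $\lambda\ge1$. For $\lambda<1$, use $\|W^tb\|\le\tau^p(1+t)^{-p}[b]$ and split the series for $Q$ at $t=1/\lambda$.

Next we show that the Hessian fluctuations are small between two averaging operators:
$$\|Q\mathcal BQ\|\le C(\lambda\tau)^{p/2}.\tag{14}$$
Let $\alpha:=\|QB\|\le\beta$, and define the corrector $X:=(\lambda+L)^{-1}B$. Its blocks are symmetric, $\|X\|=\alpha/\lambda$, and $\|LX\|\le2\beta$. Let $y=Qy'$ with $\|y'\|\le1$, so that $\|y\|\le1$ and $\|Ly\|\le2\lambda$. By (4),
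$$\|Q\Gamma(X,X)\|\le6\beta\alpha/\lambda,\qquad\|Q\Gamma(y^*,y)\|\le6\lambda,$$
where $y^*$ is the blockwise adjoint. The entries of $Q$ and $W$ are nonnegative, so Cauchy–Schwarz gives $\|Q\Gamma(X,y)\|\le6\sqrt{\beta\alpha}$. Using $B=\lambda X+LX$ and (4) once more,
$$\mathcal By=\lambda Xy+\Gamma(X,y)-X(Ly)+L(Xy).$$
Therefore $\|Q\mathcal By\|\le5\alpha+6\sqrt{\beta\alpha}\le11\sqrt{\beta\alpha}$. With (13), this proves (14).

### B. Identical Hessians

Let $G_A:=\gamma(P+\gamma A)^{-1}$. We claim that, for $s\in\Sigma$,
$$\|G_A\|\lesssim\rho,\qquad\|LG_A\|\lesssim\rho\lambda.\tag{15}$$
First let $A=aI$ with $a\in[\mu,\beta]$, and write $G_a$.

For (GT), (3) gives $G_a=\gamma s(\zeta_++L)^{-1}(\zeta_-+L)^{-1}$. By (3) and (5), $\|(\zeta_\pm+L)^{-1}\|\lesssim1/\lambda$ and $\|L(\zeta_\pm+L)^{-1}\|\le1+\Lambda$. Since $\gamma|s|/\lambda^2\le\rho$, (15) follows.

For (PI), we first bound $T(\zeta):=\zeta(\zeta+L)^{-1}$. If $|\arg\zeta|\le\pi/2-1/\Lambda$, a Neumann series in $W$ gives $\|T(\zeta)\|\le|\zeta|/\mathrm{Re}\,\zeta\le1/\sigma$. If $|\arg\zeta|\le3\pi/4$, symmetry gives $|T(\zeta)|\le\sqrt2$, hence $\|T(\zeta)\|\le\sqrt{2N}$. The three-lines theorem in the variable $\log\zeta$ yields
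$$\|T(\zeta)\|\le\sigma^{-1}(2N)^{4/(\pi\Lambda)}\le2/\sigma\qquad\text{for }\zeta\in\Sigma.$$
Now
$$G_a=\frac\gamma{s+\gamma a}T(\zeta),\qquad\zeta:=s\,\frac{s+\gamma a}{s+\gamma\kappa}.$$
For $\mathrm{Im}\,s\ge0$, the condition $\kappa\le a$ gives $0\le\arg(s+\gamma a)\le\arg(s+\gamma\kappa)\le\arg s$. Thus $\zeta\in\Sigma$, and the same holds by conjugation for $\mathrm{Im}\,s<0$. Both $|s+\gamma a|$ and $|s+\gamma\kappa|$ are comparable to $|s|+\gamma$, so $|\zeta|\le C\lambda$. Since $LT(\zeta)=\zeta(I-T(\zeta))$, (15) follows.

For general $A$, let $\Pi_a$ be its spectral projector for the eigenvalues above $a$. Since $\partial_aG_a=-G_a^2$, we have $G_A=G_\mu-\int_\mu^\beta G_a^2\Pi_a\,da$. This proves (15).

### C. Heterogeneous Hessians

By (15), $G_A=\rho MQ=\rho QM$, where $M:=\rho^{-1}(I+L/\lambda)G_A$ satisfies $\|M\|\lesssim1$. Thus (14) gives
$$\|(G_A\mathcal B)^2\|=\rho^2\|M(Q\mathcal BQ)M\mathcal B\|\lesssim\rho^2(\lambda\tau)^{p/2}\lesssim(\gamma\tau)^{p/2}.$$
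For small $\gamma\tau$, the left side is at most $1/2$. Then $(I+G_A\mathcal B)^{-1}=(I-G_A\mathcal B)(I-(G_A\mathcal B)^2)^{-1}$ exists and has norm $\lesssim1$. From $G_H=(I+G_A\mathcal B)^{-1}G_A$ and (13), we get on $\Sigma$
$$\|G_H\|\lesssim\rho,\qquad\|G_Hb\|\lesssim\rho(\lambda\tau)^p[b].\tag{16}$$

These bounds also hold on $\mathcal O:=\{s:|s+\frac12|\ge\frac12\sqrt{1+3\sigma^2}\}$. There $1/|s|\lesssim1$, and $\|W-\frac12I\|=\frac12$ gives
$$\|(s+L)^{-1}\|\le\big(|s+\tfrac12|-\tfrac12\big)^{-1}\lesssim1/|s|.$$
For small $\gamma$, Neumann series give $\|P^{-1}\|\lesssim1/|s|$ and $\|G_H\|\lesssim\gamma/|s|\lesssim\rho$. The second bound in (16) follows because $1\lesssim\lambda\tau$ on $\mathcal O$.

### D. Impulse and Step Responses

The boundary rays of $\Sigma$ meet the circle $\partial\mathcal O$ at $|s|=3\sigma/2$. For $t\ge1$, let $\mathcal C_t$ be the closed contour formed by:

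- the arc $|s|=\sigma/t$ inside $\Sigma$;
- the two ray segments $\sigma/t\le|s|\le3\sigma/2$;
- the arc of $\partial\mathcal O$ outside $\Sigma$.

The contour and its exterior lie in $\Sigma\cup\mathcal O$. On the first arc, $|1+s|^t\le e$. On the segments, $|1+s|^2=1-2\sigma|s|+|s|^2\le1-\sigma|s|/2$. On the last arc, $|1+s|^2\le1-3\sigma^2/4$. Consequently,
$$\oint_{\mathcal C_t}|1+s|^{t-1}(1+t|s|)\,|ds|\lesssim1/t.\tag{17}$$

The same inequalities show that $\Sigma\cup\mathcal O$ contains every $s\ne0$ with $|1+s|\ge1$. For (GT), $\Delta=s(P+\gamma H)$ is therefore invertible at those points, and $A\succ0$ excludes the eigenvalue $1$. This proves linear stability.

Let $S_t:=\sum_{j=1}^tK_j$. By Cauchy's formula, and since $G_H(s)/s=O(|s|^{-2})$ at infinity,
$$K_t=\frac1{2\pi\mathrm i}\oint_{\mathcal C_t}(1+s)^{t-1}G_H\,ds,\qquad S_t=\frac1{2\pi\mathrm i}\oint_{\mathcal C_t}\frac{(1+s)^t}sG_H\,ds.$$
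On $\mathcal C_t$ we have $1/|s|\lesssim t$, $\rho\lesssim\gamma t/\langle t\rangle$ and $\lambda\le(1+t|s|)(1+\sqrt{\gamma t})/t$. Combining these with (16) and (17) gives
$$\|K_t\|\lesssim\frac\gamma{\langle t\rangle},\qquad\|K_tb\|\lesssim\gamma\epsilon(\gamma t)^{-p}[b],\qquad\|S_tb\|\lesssim\epsilon\langle t\rangle^{-p/2}[b].\tag{18}$$

We also need the short-time bound
$$\|K_t\|\le C\gamma e^{C\gamma t}.\tag{19}$$
For (GT), it follows from (18), because $C$ may depend on $\Lambda$. For (PI), the definition of $G_H$ gives
$$K_t=\gamma W^{t-1}-\gamma\sum_{j=1}^{t-1}\big(\kappa(I-W^{t-1-j})+W^{t-1-j}H\big)K_j,$$
and (19) follows from Gronwall's inequality.

### E. The Nonlinear System

We have $[b^\star]\le C$. Integrating $B(\cdot)$ along the segment from $x^\star$ to $\xi^j$ gives $[\delta^j]\le Ce^{-\mu\gamma j}$. Assumption 1 and $[\psi^0]\le\beta$ give
$$\|r^j\|\le C\epsilon(\gamma(1+j))^{-p}+C\big(e^{-\mu\gamma j}+\|u^j\|\big)\|u^j\|.$$
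Moreover,
$$\sum_{j<t}\frac{\gamma e^{-\mu\gamma j}}{(\gamma(t-j))^p}+\sum_{j<t}\frac\gamma{\langle t-j\rangle(\gamma(1+j))^p}\le C\langle t\rangle^{-p/2}.\tag{20}$$
Indeed, for $\gamma t\le1$ each sum is at most $1/(1-p)$. For $\gamma t>1$, splitting at $j=t/2$ bounds each by $C(\gamma t)^{-p}\log\langle t\rangle$.

Set $Y_t:=\langle t\rangle^{p/2}\|u^t\|$. Insert (18)–(20) into (1), using $\langle j\rangle\ge\gamma(1+j)$ and $\langle t\rangle\le\langle t-j\rangle\langle j\rangle$. For some $1\le D\lesssim1$ and a constant $C_0$, we obtain
$$Y_t\le D\epsilon+D\max_{j<t}Y_j^2+\gamma\sum_{j<t}\min\{D,\,C_0e^{C_0\gamma(t-j)}\}\,e^{-\mu\gamma j}Y_j.\tag{21}$$

Suppose that the first two terms sum to at most $E$ for all $t\le t_1$. The second entry of the minimum and Gronwall's inequality give $Y_t\le Ee^{2C_0\gamma t}$ for $t\le t_1$. Let $J$ be the least nonnegative integer with $D\gamma\sum_{j\ge J}e^{-\mu\gamma j}\le1/2$. Then $e^{\gamma J}\le CD^{1/\mu}\lesssim1$. Splitting the sum in (21) at $J$ yields
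$$\max_{t\le t_1}Y_t\le E+CDEe^{2C_0\gamma J}+\tfrac12\max_{t\le t_1}Y_t.$$
Hence $\max_{t\le t_1}Y_t\le D'E$, with $D'\lesssim1$ independent of $t_1$.

Finally, require $4D^2D'^2\epsilon\le1$. We have $Y_0=0$. If $Y_j\le2DD'\epsilon$ for all $j<t_1$, then $E=2D\epsilon$ is admissible, and so $Y_{t_1}\le2DD'\epsilon$. By induction this bound holds at all times, which is (6). ■
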